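# The Exact Convergence Rate of Policy Newton in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policies in a reproducing kernel Hilbert space (RKHS) can be trained by a cubic regularized Newton method, for which a local quadratic rate has been proved under a bounded inverse hypothesis. That hypothesis fails in an infinite-dimensional RKHS, which leaves the actual rate unknown. We determine it for discounted problems on a continuous state space, with bounded densities and action values that cross transversally along surfaces the kernel can represent. On every such problem, Policy Newton started near the optimum has optimality gap $\Theta(k^{-4/5})$ after $k$ iterations, and no initialization does better. Policy Gradient has gap $\Theta(k^{-1/2})$, and the regularized method of order $p$ has gap $\Theta(k^{-2p/(p+3)})$. These exponents are the same in every dimension and for every kernel with a Lipschitz feature map. No method that satisfies the usual sufficient increase condition can improve them.

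## 1 Introduction

Kernel policies give reinforcement learning (RL) a non-parametric model for continuous state spaces, and they are usually trained by gradient ascent [2]. Zhang, Tang, Wang and Ding [1] proposed a second-order alternative, Policy Newton in RKHS, based on cubic regularization [3, 4]. They prove that its expected gradient norm tends to zero. For exact derivatives they also prove a local quadratic rate [1, Theorem 4.6].

The quadratic rate assumes that the inverse of the Hessian, shifted by $\frac\beta2\|\Delta_k\|I$, stays bounded. Here $\Delta_k$ is the step and $\beta$ is the regularization weight. However, the Hessian is a compact operator (Lemma 3.1). In infinite dimension the inverse therefore has norm at least $2/(\beta\|\Delta_k\|)$, which diverges as the steps shrink. Moreover, a deterministic optimal policy is approached only as the RKHS norm tends to infinity. It thus remained open how fast Policy Newton approaches the optimal return, and whether it is faster than Policy Gradient.

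This paper answers both questions. A heuristic explains the exponent. A policy of norm $R$ needs a layer of width $1/R$ to switch actions, and loses $R^{-2}$ in return there. The gradient then has size $R^{-3}$ and the cubic step has size $R^{-3/2}$. Hence $R$ grows like $k^{2/5}$ and the gap decays like $k^{-4/5}$. The main difficulty is that the return is not concave, and the iterates may switch actions in the wrong places.

The contributions are the following.

- **A lower bound on every regular instance.** No method whose steps increase the return by a fixed multiple of $\|\Delta_k\|^{p+1}$ can beat the rates below (Theorem 4.2).
- **A matching upper bound.** The regularized method of each order attains them, with any finite number of actions and without entropy regularization (Theorem 4.3). Policy Newton keeps its rate with Monte Carlo derivatives and polynomially growing batches (Proposition 4.5).

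| Action gap near a switch | Policy Gradient | Policy Newton | Order $p$ |
|---|---|---|---|
| vanishes linearly | $k^{-1/2}$ | $k^{-4/5}$ | $k^{-2p/(p+3)}$ |
| bounded below | $k^{-1/3}$ | $k^{-1/2}$ | $k^{-p/(p+2)}$ |

## 2 Preliminaries

### 2.1 Policy optimization in RKHS

The state space $\mathcal S\subset\mathbb R^d$ is compact and convex with nonempty interior. The action set $\mathcal A$ is finite, the reward $r$ is bounded and measurable, and $\gamma\in[0,1)$. A function $h$ in the RKHS $\mathcal H$ of a kernel $K$ on $\mathcal S\times\mathcal A$ defines the policy $\pi_h(a|s)\propto e^{h(s,a)}$. The temperature is absorbed into $K$. We maximize
$$J(h)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t).$$
The case $\gamma=0$ is the one-step problem.

Let $J^*,V^*,Q^*$ be the optimal return and value functions over all policies. Write
$$\delta(h)=J^*-J(h),\qquad D(s,a)=V^*(s)-Q^*(s,a).$$

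### 2.2 Policy Newton and methods of other orders

The method of order $p$, with weights $\beta_k>0$, sets $h_{k+1}=h_k+\Delta_k$, where
$$\Delta_k\in\operatorname*{argmax}_{g\in\mathcal H}\Big\{\sum_{j=1}^p\frac{\nabla^jJ(h_k)[g]^j}{j!}-\frac{\beta_k\|g\|^{p+1}}{(p+1)!}\Big\}.\tag{1}$$
For $p=1$ this is Policy Gradient with step size $1/\beta_k$. For $p=2$ it is the Policy Newton step analyzed in [1, Section 4]. General $p$ is the standard higher-order extension [5]. The optimality condition of (1) is
$$F(h_k,\Delta_k)=\frac{\beta_k}{p!}\|\Delta_k\|^{p-1}\Delta_k,\qquad F(h,g):=\sum_{j=1}^p\frac{\nabla^jJ(h)[g]^{j-1}}{(j-1)!}.\tag{2}$$
We abbreviate $\delta_k=\delta(h_k)$.

Earlier rates concern other settings. Tabular softmax Policy Gradient converges globally [6] at rate $\Theta(1/k)$ [7], with constants that can be exponentially large [8]. Lin et al. [9] obtain $O(1/k)$ for finite-armed bandits with suitable linear features, and show that global convergence can fail for other features. Chen, Šiška and Szpruch [10] prove linear convergence beyond the tabular case for an entropy-regularized objective. Rates in value for cubic Newton in RL [11] assume gradient dominance. The closest lower bound is the tabular $\Omega(1/k)$ of [7]. To our knowledge, no sharp rate was known for the unregularized problem on continuous states, even for $p=1$.

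We borrow three ideas. Comparing the iterates with a large multiple of a separating function comes from the analysis of logistic regression [12, 13]. Lemma 3.4 is a form of weak quasi-convexity [14]. Lemma 3.3 adapts classical Hardy and Poincaré inequalities with boundary weights [15].

## 3 The optimality gap in RKHS

This section relates the gap of a policy to its norm and to the derivatives of $J$. Two assumptions hold throughout.

**Assumption 3.1 (Densities and kernel).** The initial density $\rho$ is bounded above and away from zero. The transitions have uniformly bounded densities $P(s'|s,a)$. Each map $s\mapsto K((s,a),\cdot)\in\mathcal H$ is Lipschitz.

The kernel condition covers Gaussian and polynomial kernels, and Matérn kernels of smoothness $\nu>1$.

**Assumption 3.2 (Regular switching).** There are $m\ge0$ and $u\in\mathcal H$, with $\|u\|=1$ and each $u_a=u(\cdot,a)$ of class $C^1$, such that:

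(a) Whenever $u_a(s)>u_b(s)$, the difference $Q^*(s,a)-Q^*(s,b)$ lies between two fixed positive multiples of $(u_a(s)-u_b(s))^m$.

(b) For every $y\in\mathcal S$ and $B\subset\mathcal A$ there is $z\in\mathcal S$ such that $\nabla(u_a-u_b)(y)\cdot(z-y)>0$ for all $a\notin B$, $b\in B$ with $u_a(y)=u_b(y)$.

(c) No single action maximizes $u(s,\cdot)$ at every state.

The main case is $m=1$, for instance with $u$ proportional to $Q^*$. Condition (b) is transversality. With two actions, it says that the switching surface has a nonzero normal and that its tangent planes cut $\mathcal S$. Any transitions with bounded densities, together with any $u$ satisfying (b) and (c), give an instance: the reward $r=u-\gamma P\max_a u_a$ has $Q^*=u$.

Set
$$q=m+1,\qquad \alpha=\frac{pq}{p+q+1}.$$
Thus $\alpha=4/5$ for $m=1$ and $p=2$. Constants $c,C>0$ may depend on the problem, the kernel and $p$. In convergence rates they may also depend on the run, but never on $k$. The symbol $\asymp$ denotes two-sided bounds with such constants.

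Let $Z=\{(s,a,b):u_a(s)>u_b(s)\}$, with Lebesgue times counting measure. On $Z$ define
$$\psi=K((s,a),\cdot)-K((s,b),\cdot),\qquad v=\langle u,\psi\rangle>0,\qquad w_h=\pi_h(a|s)\pi_h(b|s).$$
The first lemma shows that a short step of any order is a reweighted gradient step, up to an error caused by the future.

**Lemma 3.1 (Derivative bounds (A.1)).** The return is smooth, with $\|\nabla^jJ(h)\|\le C_j\delta(h)$ for all $j\ge1$. The Hessian is compact, and the maximum in (1) is attained. There is $\varepsilon_1>0$ such that, for $\|g\|\le\varepsilon_1$,
$$F(h,g)=\int_Zw_hW\psi,\qquad\text{where}\quad cv^m-C\gamma\delta(h)\le W\le Cv^m+C\gamma\delta(h).$$

Next, a small gap forces a large norm.

**Lemma 3.2 (Gap lower bound (A.2)).** Every $h\in\mathcal H$ satisfies $\delta(h)\ge c(1+\|h\|)^{-q}$.

For the opposite direction we must exclude policies that are wrong on an entire region. For a nonempty proper subset $B\subset\mathcal A$, let
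$$f_B=\min_{a\notin B,\ b\in B}(u_a-u_b),\qquad \delta_*=\inf_{B,\Omega}\int_\Omega\rho(s)\min_{b\in B}D(s,b)\,ds,$$
where $\Omega$ ranges over the connected components of $\{f_B>0\}$.

**Lemma 3.3 (Gap upper bound (A.3)).** We have $\delta_*>0$. For each $\delta_0<\delta_*$ there is $C$ such that $\delta(h)\le\delta_0$ implies
$$\delta(h)\le C(1+\|h\|)\int_Zw_hv^q.$$

A region where the policy is confidently wrong contributes almost nothing to the gradient. Lemma 3.3 charges its loss to the surrounding layer, where the policy is undecided. This yields our substitute for concavity.

**Lemma 3.4 (Ascent direction (A.4)).** Fix $\delta_0<\delta_*$. There are $\varepsilon_2,c_1,C_1>0$ with the following property. Suppose that $\Lambda\ge1$, $\|h\|\le3\Lambda$, $\|g\|\le\varepsilon_1$, and
$$C_1\Lambda^{-q}\le\delta(h)\le\delta_0,\qquad \gamma\delta(h)\Lambda^m\le\varepsilon_2.$$
Then $\langle F(h,g),\Lambda u-h\rangle\ge c_1\delta(h)$.

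## 4 The convergence rate of Policy Newton in RKHS

We first prove a lower bound for a broad class of methods, and then show that (1) attains it. To allow varying weights, we measure time by
$$T_k=1+\sum_{j<k}\beta_j^{-1/p}.$$
A fixed weight gives $T_k\asymp k$.

### 4.1 The lower bound

Regularized methods are designed to guarantee sufficient increase:
$$\delta_k-\delta_{k+1}\ge\frac{\beta_k}{2(p+1)!}\|\Delta_k\|^{p+1}.\tag{3}$$
Let $L_p$ be the Lipschitz constant of $\nabla^pJ$, which is finite by Lemma 3.1. Call a weight *admissible* if it is at least $2L_p$, or at least $L_p$ when $p\le2$. For $p=2$ this is the requirement in [1].

**Lemma 4.1 (Step conditions (B.1)).** A step (1) with admissible weight satisfies (3). Also, for each $\varepsilon\in(0,1]$ there is $C_0$ such that $\beta_k\ge C_0\delta_k$ implies both (3) and $\|\Delta_k\|\le\varepsilon$.

**Theorem 4.2 (Rate lower bound (B.2)).** Let $(h_k)$ be any sequence in $\mathcal H$ whose steps are bounded and satisfy (3). If $\delta_k=O(T_k^{-\alpha})$, then $1+\|h_k\|\le CT_k^{\alpha/q}$ and $\delta_k\ge cT_k^{-\alpha}$ for all $k$. In particular, with a fixed weight, $\delta_k=o(k^{-\alpha})$ is impossible.

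The theorem does not depend on how the steps are computed, and its proof does not use $u\in\mathcal H$.

Even without (3), Lemma 3.2 gives $\delta_k\ge ck^{-q}$ for every method with bounded steps. This includes the finite-dimensional implementation of [1] with a fixed batch size and trajectory length, since its subproblems have bounded coefficients. Such methods cannot converge even linearly.

### 4.2 The matching upper bound

**Theorem 4.3 (Exact rate (B.3)).** Fix $\delta_0<\delta_*$. There is $\varepsilon>0$ with the following property. Suppose that the steps (1) satisfy (3) and $\|\Delta_k\|\le\varepsilon$, and that
$$\delta_1\le\delta_0,\qquad \gamma\,\delta_1(1+\|h_1\|)^m\le\varepsilon.\tag{4}$$
Then
$$\delta_k\asymp T_k^{-\alpha},\qquad 1+\|h_k\|\asymp T_k^{\alpha/q}.$$

**Corollary 4.4 (Fixed regularization (B.4)).** Run (1) with a fixed admissible weight.

1. If $\delta_1(1+\|h_1\|)^m$ is sufficiently small, then $\delta_k\asymp k^{-\alpha}$. This condition holds on an open set containing $\Lambda u$ for all large $\Lambda$.
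2. If $m\le1$, then from every initialization $\delta_k\ge ck^{-\alpha}$ for all $k$.
3. If $\gamma=0$, then from every initialization either $\delta_k\ge\delta_*$ for all $k$, or $\delta_k\asymp k^{-\alpha}$.

For $m=1$, reaching gap $\eta$ from such a start takes $\Theta(\eta^{-5/4})$ Newton steps and $\Theta(\eta^{-2})$ gradient steps. The gain from the Hessian is therefore polynomial.

Theorem 4.3 also covers weights that shrink with the gap. For $\beta_k=C_0\delta_k$ it gives $T_{k+1}-T_k\asymp T_k^{\alpha/p}$, and hence $\delta_k\asymp k^{-pq/(p+1)}$. For Policy Newton with $m=1$ this is $k^{-4/3}$.

### 4.3 The rate with estimated derivatives

The rate under sampling is left open in [1]. Let $p=2$, and suppose that $\Delta_k$ maximizes (1) with an estimated gradient and a symmetric estimated Hessian. Let $\xi_k$ be the sum of the norms of the two estimation errors.

**Proposition 4.5 (Estimated derivatives (B.5)).** Fix $\beta>0$ and let $\delta_1(1+\|h_1\|)^m$ be sufficiently small. There is $\varepsilon'>0$ such that, if $\xi_k\le\varepsilon'k^{-\alpha(1+1/q)}$ for all $k$, then $\delta_k\asymp k^{-\alpha}$.

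For $m=1$ the tolerance is $\varepsilon'k^{-6/5}$. Suppose that batches of size $N_k$ give $\mathbb E\xi_k^2\le C/N_k$, as in [1, Lemma 4.1]. With $N_k=Nk^4$, Markov's inequality and a union bound give $\delta_k\asymp k^{-4/5}$ with probability at least $1-C/N$.

## 5 A toy example

The rates already appear from the initialization $h_1=0$ used in [1]. Take $\mathcal S=[-1,1]^d$ with uniform $\rho$, two actions and $\gamma=0$. Writing $x$ for the first coordinate of $s$, let
$$r(s,1)=x,\qquad r(s,2)=0,\qquad K((s,a),(s',a'))=e^{-|s-s'|^2/2}\,\mathbf 1\{a=a'\}.$$
The function with $u_1=xe^{-|s|^2/2}$ and $u_2=0$ belongs to the standard orthonormal basis of this RKHS. It satisfies Assumption 3.2 with $m=1$.

Direct integration gives $\delta_*=\delta(0)=1/4$. Since $\langle\nabla J(0),u\rangle=\frac14\mathbb E[xu_1]>0$, the first step is nonzero. With a fixed admissible weight, (3) then gives $\delta_2<\delta_*$. By Corollary 4.4, Policy Newton has gap $\Theta(k^{-4/5})$ and Policy Gradient has gap $\Theta(k^{-1/2})$.

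## 6 Conclusion and future work

On continuous state spaces with regular switching, the cost of sharpening the decision boundary sets the speed of Policy Newton in RKHS. For linearly vanishing action gaps its exponent is $4/5$. Higher-order methods with a fixed weight approach the exponent $2$ without reaching it.

Our upper bound is local and requires a kernel that represents the switching surfaces. Momentum methods need not satisfy (3). For those with bounded steps we prove only the lower bound $k^{-q}$, and their exact exponent remains open. The batch sizes in Section 4.3 have not been optimized.

## A The proofs for the optimality gap

By Assumption 3.1, each $h(\cdot,a)$ has supremum norm and Lipschitz constant at most $C\|h\|$.

For $a\ne b$, condition (b) with $B=\{b\}$ shows that $\nabla(u_a-u_b)\neq0$ wherever $u_a=u_b$. Cover this set by finitely many balls, on each of which one directional derivative is bounded below by a positive constant. Integration along lines shows that ties have measure zero, and gives the first bound in
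$$|\{v\le t\}|\le Ct,\qquad \int_Zv^me^{-\Lambda v/2}\le C\Lambda^{-q}\quad(\Lambda\ge1).\tag{5}$$
The second follows by summing over the sets $\{j<\Lambda v\le j+1\}$.

### A.1 Proof for the derivative bounds

Let $Q^h$ be the action value of $\pi_h$, and let $d_h$ be its discounted state density. The definition of $d_h$ and the performance difference identity [16] give
$$d_h(s)=\rho(s)+\sum_{t\ge0}\gamma^{t+1}\mathbb E\,P(s|s_t,a_t),$$
$$\delta(h)=\sum_{t\ge0}\gamma^t\,\mathbb E D(s_t,a_t)=\int d_h(s)\sum_a\pi_h(a|s)D(s,a)\,ds,\tag{6}$$
$$(Q^*-Q^h)(s,a)=\sum_{t\ge1}\gamma^t\,\mathbb E[D(s_t,a_t)\mid s_0=s,a_0=a].$$
Here $c\le\rho\le d_h\le C$. Every $s_t$ has density at most $C$, also conditionally on $(s_0,a_0)$ when $t\ge1$. So each expectation of $D$ above is at most $C\delta(h)$.

The $t$-th term of each series depends on $h$ through a product of at most $t+1$ action probabilities. All derivatives of $\log\pi_h$ are bounded. Hence the derivative of this product in directions $g_1,\dots,g_j$ is at most $C_j(t+1)^j\prod_i\|g_i\|_\infty$ times the product itself. All integrands are nonnegative, so termwise differentiation gives, uniformly in $(s,a)$,
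$$\|\nabla^jd_h\|\le C_j,\qquad\|\nabla^j\delta\|\le C_j\delta,\qquad\|\nabla^j(Q^*-Q^h)\|\le C_j\gamma\delta\qquad(j\ge0).$$

These bounds hold with the supremum norm on directions. By Arzelà–Ascoli, weak convergence in $\mathcal H$ implies uniform convergence. Thus the Hessian is compact and the Taylor terms in (1) are weakly sequentially continuous. The model tends to $-\infty$ as $\|g\|\to\infty$, so it has a maximizer.

The policy gradient theorem [17] writes $\nabla J(h)$ as the integral of $d_h(s)\operatorname{Cov}_{a\sim\pi_h}(Q^h(s,a),K((s,a),\cdot))$. Expanding the covariance over pairs of actions,
$$\nabla J(h)=\int_Zw_h\,d_h(s)\,\big(Q^h(s,a)-Q^h(s,b)\big)\,\psi.$$
By condition (a) and the bounds above, the $j$-th derivative along $g$ of the scalar integrand is at most $C_j\|g\|^jw_h(v^m+\gamma\delta)$ in absolute value. For $\|g\|\le1$, the claimed representation therefore holds with
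$$\big|W-d_h(s)(Q^*(s,a)-Q^*(s,b))\big|\le C\|g\|v^m+C\gamma\delta.$$
Condition (a) completes the proof for small $\varepsilon_1$. ∎

### A.2 Proof for the gap lower bound

By (c), and because ties are null, there is an action $a$ for which $f=\min_{b\ne a}(u_a-u_b)$ takes both signs in the interior of $\mathcal S$. So $f(y)=0$ at some interior point $y$. Near $y$, only actions tied with $a$ at $y$ can attain the minimum. Condition (b) with $B=\mathcal A\setminus\{a\}$ gives a unit direction $n$ along which $f$ increases at rate at least $c$ near $y$.

Take a small $(d-1)$-dimensional disc centered at $y$ and orthogonal to $n$. Each line through this disc in direction $n$ has a zero $\bar s$ of $f$ near $y$. For $|t|$ below a fixed constant, $f(\bar s+tn)$ has the sign of $t$ and modulus at least $c|t|$. By (a), action $a$ has $D\ge c|t|^m$ when $t<0$, and every other action has $D\ge ct^m$ when $t>0$.

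The function $\pi_h(a|\cdot)$ is $C\|h\|$-Lipschitz. Put $\ell=c/(1+\|h\|)$ with $c$ small. For $|t|\le\ell$, the value $\pi_h(a|\bar s+tn)$ is within $1/4$ of $\pi_h(a|\bar s)$. If $\pi_h(a|\bar s)\ge1/2$, action $a$ has probability at least $1/4$ for $-\ell\le t<0$. Otherwise the other actions have total probability at least $1/4$ for $0<t\le\ell$.

In both cases the line contributes at least $c\int_0^\ell t^m\,dt$ to (6). Integrating over the disc gives $\delta(h)\ge c\ell^q$. ∎

### A.3 Proof for the gap upper bound

Write $G=(1+\|h\|)\int_Zw_hv^q$. At a state without ties, order the actions $a_1,a_2,\dots$ by decreasing $u$, and hence by decreasing $Q^*$. Then
$$\sum_a\pi_h(a|s)D(s,a)=\sum_j\big(Q^*(s,a_j)-Q^*(s,a_{j+1})\big)\,\pi_h(\{a_{j+1},a_{j+2},\dots\}|s).$$
By (a) and (6), it follows that
$$\delta(h)\le C\sum_B\int_{\{f_B>0\}}f_B^m\,\pi_h(B|s)\,ds.$$
It suffices to bound each term by $CG$.

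Fix $B$, and write $f=f_B$ and $\phi(s)=\pi_h(B|s)$. Almost everywhere,
$$\nabla\phi=\sum_{a\notin B,\,b\in B}\pi_h(a|s)\pi_h(b|s)\,\nabla\big(h(s,b)-h(s,a)\big),$$
so $|\nabla\phi|\le C\|h\|\phi(1-\phi)$. Where $f>0$, each of these pairs has $v\ge f$. Therefore
$$\int_{\{f>0\}}f^q\big(|\nabla\phi|+\phi(1-\phi)\big)\le CG.\tag{7}$$

**Step 1: a Hardy inequality.** For each zero $y$ of $f$, take $z$ from (b). In a small ball around $y$, only pairs tied at $y$ attain the minimum defining $f$. Hence $\nabla f(s)\cdot(z-s)\ge c$ almost everywhere in that ball.

Choose finitely many such balls, with points $z_i$, so that the concentric open balls of half the radius cover $\{f=0\}$. Let $\chi_i\ge0$ be a Lipschitz cutoff supported in the $i$-th ball and equal to one on the smaller ball. Put
$$X(s)=\sum_i\chi_i(s)(z_i-s).$$
Almost everywhere, $X\cdot\nabla f\ge0$ and $X\cdot\nabla f+|f|\ge c$. By convexity, $X$ has nonpositive outward normal component on $\partial\mathcal S$.

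Apply the divergence theorem to the Lipschitz field $\max(f,0)^q\phi X$. With all integrals over $\{f>0\}$,
$$q\int f^m\phi\,X\cdot\nabla f\le-\int f^q\,(X\cdot\nabla\phi+\phi\operatorname{div}X).$$
Consequently $\int f^m\phi\le C\int f^q(|\nabla\phi|+\phi)$. Choose $t_0>0$ with $Ct_0\le1/2$. The part of $C\int f^q\phi$ where $f<t_0$ can be absorbed on the left. With (7), this gives
$$\int_{\{f>0\}}f^m\phi\le CG+C\int_{\{f\ge t_0\}}\phi.\tag{8}$$

**Step 2: positivity of $\delta_*$.** On each component $\Omega$ of $\{f>0\}$, the function $f$ attains its maximum. A maximizer cannot lie in one of the balls above, because moving toward $z_i$ would increase $f$. So every component meets a fixed compact set $\{f\ge c\}$. The components are relatively open, so there are finitely many. Each contributes a positive number to the definition of $\delta_*$.

**Step 3: the remaining integral.** A *patch* is a nonempty intersection of $\mathcal S$ with an open ball, on which $\inf f>0$. Patches are convex, so the $L^1$ Poincaré inequality holds on them. Let a bar denote the mean over a patch $U$. Since $0\le\phi\le1$, (7) gives
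$$\bar\phi(1-\bar\phi)=\overline{\phi(1-\phi)}+\overline{(\phi-\bar\phi)^2}\le\overline{\phi(1-\phi)}+\overline{|\phi-\bar\phi|}\le C_UG.\tag{9}$$
Cover $\{f\ge t_0\}$ by finitely many patches. If $\bar\phi\le1/2$ on all of them, then (8) and (9) prove the required bound.

We claim that this is the case whenever $\delta(h)\le\delta_0$ and $G\le G_0$, for some $G_0>0$. Otherwise there is a sequence of policies with $\delta\le\delta_0$, $G\to0$, and $\bar\phi>1/2$ on one fixed patch $U$. By (9), $\phi\to1$ in $L^1(U)$.

On any patch meeting $U$, the mean then stays away from zero, so by (9) it also tends to one. Chains of patches cover the component $\Omega$ containing $U$. Thus $\phi\to1$ in measure on $\Omega$. By (6) and $d_h\ge\rho$, we get $\liminf\delta\ge\delta_*$, a contradiction.

Finally, if $G>G_0$, the required bound is trivial because $f^m\phi$ is bounded. ∎

### A.4 Proof for the ascent direction

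Let $\theta=\langle h,\psi\rangle$. Since $e^\theta=\pi_h(a|s)/\pi_h(b|s)$, we have $w_h\le e^{-|\theta|}$. By Lemma 3.1,
$$\langle F(h,g),\Lambda u-h\rangle=\int_Zw_hW(\Lambda v-\theta).$$

On $\{v\le1/\Lambda\}$ we have $|W|\le C\Lambda^{-m}$ and $w_h|\Lambda v-\theta|\le C$. By (5), this set contributes $O(\Lambda^{-q})$ to the integral. It also contributes $O(\Lambda^{-q})$ to $\Lambda\int w_hv^q$.

On $\{v>1/\Lambda\}$ we have $\gamma\delta(h)\le\varepsilon_2v^m$, so $W\asymp v^m$ for small $\varepsilon_2$. Moreover,
$$w_h(\theta-\Lambda v/2)\le e^{-\theta}\max(\theta-\Lambda v/2,0)\le e^{-\Lambda v/2}.$$
So on this set
$$w_hW(\Lambda v-\theta)\ge c\Lambda w_hv^q-Cv^me^{-\Lambda v/2}.$$
Now use (5), Lemma 3.3 and $1+\|h\|\le4\Lambda$:
$$\langle F(h,g),\Lambda u-h\rangle\ge c\Lambda\int_Zw_hv^q-C\Lambda^{-q}\ge c'\delta(h)-C\Lambda^{-q}.$$
Take $c_1=c'/2$ and $C_1=2C/c'$. ∎

## B The proofs for the convergence rate

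### B.1 Proof for the step conditions

Suppose that $\|\nabla^{p+1}J\|\le M$ on the segment from $h_k$ to $h_{k+1}$. By Taylor's theorem, $\delta_k-\delta_{k+1}$ is at least the maximum value in (1) plus $(\beta_k-M)\|\Delta_k\|^{p+1}/(p+1)!$. The maximum value is nonnegative, so $\beta_k\ge2M$ implies (3).

For $p=1$ the maximum value is $\beta_k\|\Delta_k\|^2/2$. For $p=2$, (2) shows that it equals
$$\tfrac12\langle\nabla J(h_k),\Delta_k\rangle+\tfrac{\beta_k}{12}\|\Delta_k\|^3.$$
The first term is nonnegative, as one sees by comparing $\Delta_k$ with $-\Delta_k$. So for $p\le2$, the condition $\beta_k\ge M$ suffices.

Now suppose that $\beta_k\ge C_0\delta_k$. By (2) and Lemma 3.1,
$$\beta_k\|\Delta_k\|^p\le C\delta_k(1+\|\Delta_k\|)^{p-1},$$
so $\|\Delta_k\|\le\varepsilon$ for large $C_0$. Since $\|\nabla\log\delta\|\le C$, the gap is at most $C\delta_k$ on the segment. We may thus take $M=C\delta_k$, which is at most $\beta_k/2$ for large $C_0$. ∎

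### B.2 Proof for the rate lower bound

Fix $k$, and group the indices $j<k$ by the condition $2^i\le T_j<2^{i+1}$. Remove the last index from each nonempty group. Over the remaining indices of group $i$,
$$\sum\beta_j^{-1/p}\le2^i,\qquad\sum\beta_j\|\Delta_j\|^{p+1}\le C2^{-i\alpha}.$$
The second bound follows from (3) and the assumed bound on the gap. Hölder's inequality gives
$$\sum\|\Delta_j\|\le C2^{i(p-\alpha)/(p+1)}=C2^{i\alpha/q}.$$
Each removed step has bounded length. Summing over groups yields $1+\|h_k\|\le CT_k^{\alpha/q}$. Lemma 3.2 then gives $\delta_k\ge cT_k^{-\alpha}$.

With a fixed weight, (3) itself bounds the steps, which proves the last claim. ∎

### B.3 Proof for the exact rate

Take the constants of Lemma 3.4. Choose $\Lambda_*\ge1$ with $3^qC_1/\Lambda_*\le\varepsilon_2$. Then choose $\varepsilon\le\min(1,\varepsilon_1,\varepsilon_2\Lambda_*^{-m})$ so small that
$$\|F(h,g)\|\,\|g\|\le c_1\delta(h)\qquad\text{whenever }\|g\|\le\varepsilon.\tag{10}$$
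This is possible by Lemma 3.1.

Let $\Lambda_i=3^i\Lambda_*(1+\|h_1\|)$. Phase $i\ge0$ consists of the indices $k$ with
$$C_1\Lambda_i^{-q}\le\delta_k<C_1\Lambda_{i-1}^{-q},$$
where the upper bound is omitted for $i=0$. The gaps are positive and nonincreasing, so the phases partition the indices into consecutive intervals. A phase may be empty or infinite.

In phase $i$ we have $\gamma\delta_k\Lambda_i^m\le\varepsilon_2$. For $i=0$ this follows from (4), and for $i\ge1$ from the choice of $\Lambda_*$. We also have $\delta_k\le C\Lambda_i^{-q}$, where $C$ depends on $h_1$ to cover $i=0$.

**Distance to the comparator.** We show by induction that phase $i$ is entered with $\|h_k\|\le\Lambda_i$. This holds for $i=0$, and it carries over an empty phase.

Put $E_k=\|h_k-\Lambda_iu\|^2$, so that $E_k\le4\Lambda_i^2$ on entry. While this bound holds, $\|h_k\|\le3\Lambda_i$ and Lemma 3.4 applies to $F_k=F(h_k,\Delta_k)$. In particular $F_k\ne0$. By (2), $\Delta_k\neq0$ and
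$$\Delta_k=\tau_kF_k,\qquad\tau_k=\frac{p!}{\beta_k\|\Delta_k\|^{p-1}}.$$
Lemma 3.4 and (10) give
$$E_{k+1}=E_k-2\tau_k\langle F_k,\Lambda_iu-h_k\rangle+\tau_k\|F_k\|\|\Delta_k\|\le E_k-c_1\tau_k\delta_k.\tag{11}$$
So the bound on $E_k$ persists through the last step of the phase. The next phase is entered with norm at most $3\Lambda_i=\Lambda_{i+1}$, which completes the induction.

**Length of a phase.** Sum (11) and (3) over phase $i$:
$$\sum\tau_k\le C\Lambda_i^{2+q},\qquad\sum\beta_k\|\Delta_k\|^{p+1}\le C\Lambda_i^{-q}.$$
The definition of $\tau_k$ gives
$$\beta_k^{-1/p}=(\tau_k/p!)^{\frac{p+1}{2p}}\big(\beta_k\|\Delta_k\|^{p+1}\big)^{\frac{p-1}{2p}}.$$
The two exponents sum to one. By Hölder's inequality,
$$\sum\beta_k^{-1/p}\le C\Lambda_i^{(p+q+1)/p}=C\Lambda_i^{q/\alpha}.$$

These bounds grow geometrically in $i$. So for $k$ in phase $i$ we have $T_k\le C\Lambda_i^{q/\alpha}$, and therefore
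$$\delta_k\le C\Lambda_i^{-q}\le CT_k^{-\alpha}.$$
Theorem 4.2 supplies the lower bound on $\delta_k$ and the upper bound on $1+\|h_k\|$. Lemma 3.2 supplies the lower bound on $1+\|h_k\|$. ∎

### B.4 Proof for fixed regularization

By Lemma 4.1, (3) holds. Hence the gaps are nonincreasing and $\sum\|\Delta_k\|^{p+1}<\infty$. In particular $\Delta_k\to0$, and Hölder's inequality gives $\|h_k\|=O(k^{p/(p+1)})$.

**Part 1.** Take $\delta_0=\delta_*/2$. If $\delta_1(1+\|h_1\|)^m$ is small, then (4) holds and $\beta\ge C_0\delta_k$ for all $k$. Lemma 4.1 and Theorem 4.3 apply. By (5), (6) and condition (a),
$$\delta(\Lambda u)\le C\int_Zv^me^{-\Lambda v}\le C\Lambda^{-q}.$$
Thus $\delta(\Lambda u)(1+\Lambda)^m\to0$ as $\Lambda\to\infty$.

**Part 2.** The inequality $\alpha\ge mp/(p+1)$ is equivalent to $p+1\ge m^2+m$, which holds for $m\le1$. Suppose that $\liminf k^\alpha\delta_k=0$. Then $\liminf\delta_k(1+\|h_k\|)^m=0$, so Part 1 applies from some iterate on. It gives $\delta_k\asymp k^{-\alpha}$, a contradiction. Since every $\delta_k$ is positive, the claim follows.

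**Part 3.** If some $\delta_k$ is below $\delta_*$, take this value as $\delta_0$. The second condition in (4) is automatic for $\gamma=0$. Apply Theorem 4.3 from a later iterate, after which all steps have norm at most $\varepsilon$. ∎

### B.5 Proof for estimated derivatives

Take $\delta_0=\delta_*/2$. Call step $k$ *accurate* if $\xi_k\le\varepsilon''\delta_k^{1+1/q}$, where $\varepsilon''$ is a small constant depending on $h_1$. We repeat the induction of B.3 for as long as the steps are accurate.

In phase $i$, accuracy gives $\xi_k\le C\varepsilon''\delta_k/\Lambda_i\le\delta_k$. So the estimated derivatives have norm $O(\delta_k)$. As in B.1, if $\delta_1/\beta$ is small, then $\|\Delta_k\|$ is as small as we wish, and $\|\nabla^3J\|\le\beta/2$ along the step.

By the optimality condition of the estimated model, $\hat F_k=\frac\beta2\|\Delta_k\|\Delta_k$ differs from $F(h_k,\Delta_k)$ by at most $\xi_k$. Since $\|\Lambda_iu-h_k\|\le2\Lambda_i$, Lemma 3.4 gives, for small $\varepsilon''$,
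$$\langle\hat F_k,\Lambda_iu-h_k\rangle\ge c_1\delta_k-2\Lambda_i\xi_k\ge\tfrac34c_1\delta_k.$$
Also $\|\hat F_k\|\|\Delta_k\|\le c_1\delta_k$, because the step is small. So the decrease in (11) holds with $c_1/2$ in place of $c_1$.

The same display and the Cauchy–Schwarz inequality give, for small $\varepsilon''$,
$$\beta\|\Delta_k\|^2=2\|\hat F_k\|\ge\frac{3c_1\delta_k}{4\Lambda_i}\ge24\xi_k.$$
At $\Delta_k$, the estimated model is nonnegative and differs from the true model by at most $\xi_k\|\Delta_k\|$. Hence
$$\delta_k-\delta_{k+1}\ge\tfrac\beta{12}\|\Delta_k\|^3-\xi_k\|\Delta_k\|\ge\tfrac\beta{24}\|\Delta_k\|^3,$$
which is (3) up to a factor of two.

The bounds on $\delta_k$ in B.2 and B.3 use only the steps before $k$. If those steps are accurate, we therefore have $ck^{-\alpha}\le\delta_k\le Ck^{-\alpha}$, with constants independent of $k$ and $\varepsilon'$. For $\varepsilon'\le\varepsilon''c^{1+1/q}$, step $k$ is then accurate as well. Induction on $k$ completes the proof. ∎
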